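# When Does Reinforcement Change a Multicategory Support Vector Machine?

Claude

*Autonomous unpublished manuscript*

The reinforced multicategory support vector machine (RMSVM) depends on a weight $\gamma\in[0,1]$. We ask when this weight has no effect at all on the fitted machine. Two distinct weights give the same solutions for every training set and every tuning parameter if and only if both are at most $1/2$ and the kernel penalty is a Dirichlet form. The linear kernel fails this condition, but high dimension restores the invariance along the entire regularization path. For $k$ balanced Gaussian classes with equidistant means, $n$ observations and signal level $\rho$, we show that the weights in $[0,\gamma]$ become equivalent at the sharp dimension threshold
$$d=\frac{1+\rho}{k}\cdot\frac{3+[2\gamma-1]_+^2}{(1-\gamma)^2}\,n\log n .$$

**Key Words:** Dirichlet form; High-dimensional data; Multicategory classification; Phase transition; Regularization path.

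## 1. INTRODUCTION

The binary support vector machine (SVM) has many multicategory extensions; see Doğan, Glasmachers, and Igel (2016) for a comparison. They are commonly judged by Fisher consistency. Lee, Lin, and Wahba (2004) found a consistent hinge loss. Liu and Yuan (2011) embedded it in the family of reinforced hinge losses, indexed by $\gamma\in[0,1]$, and proved that consistency holds exactly for $\gamma\le 1/2$.

The experiments of Liu and Yuan contain a contrast that consistency does not explain. In their two-dimensional simulations, the test error varies visibly over $\gamma\in[0,1/2]$. In their four-class microarray study, the results for $\gamma=0$, $0.2$ and $0.5$ agree in every reported digit. This suggests asking when different reinforced losses produce the very same classifier. To our knowledge, the question has not been studied.

The closest results concern hard-margin linear machines. Hsu, Muthukumar, and Xu (2021) showed that the binary SVM equals the least-norm interpolator once $d$ exceeds a multiple of $n\log n$. Ardeshir, Sanford, and Hsu (2021) located the Gaussian threshold at $2n\log n$. Wang, Muthukumar, and Thrampoulidis (2021) obtained multicategory equivalences under a sufficient condition of order $k^3n\log(kn)$. These arguments use the closed form of an interpolator. They do not cover a tuned soft-margin machine, which need not interpolate.

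In this article, we first characterize the kernels for which $\gamma$ never matters. The boundary $1/2$ reappears, now as an exact finite-sample statement. We then treat high-dimensional linear learning, with intercepts and simultaneously for all values of the tuning parameter. There we find a sharp threshold for every $\gamma<1$.

Section 2 gives the characterization, and Section 3 the high-dimensional results. Examples follow in Section 4 and a discussion in Section 5. All proofs are collected in the Appendix.

## 2. METHODOLOGY

### 2.1 Reinforced Losses and Mixed Observations

Consider training pairs $(x_i,y_i)$, $i=1,\dots,n$, with $k\ge3$ classes, each of which is observed. Let $K$ be a positive semidefinite kernel on a set $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$ and features $\phi_x=K(\cdot,x)$. Inputs with equal features are identified. For $f\in\mathcal F=\Re+\mathcal H$, put
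$$J(f)=\min\{\|h\|_{\mathcal H}^2: f-h\text{ is constant}\}.$$
The RMSVM minimizes
$$\frac\lambda2\sum_jJ(f_j)+\frac1n\sum_i\Big(\gamma[k-1-f_{y_i}(x_i)]_++(1-\gamma)\sum_{j\ne y_i}[1+f_j(x_i)]_+\Big)$$
subject to $\sum_jf_j=0$, and classifies by the largest $f_j$.

We substitute $p_j=(1+f_j)/k$, so that $p(x)$ lies in the hyperplane $\mathcal P=\{p\in\Re^k:\sum_jp_j=1\}$. With $t=1/(nk\lambda)$, the problem is to minimize
$$F_\gamma(p)=\frac12\sum_jJ(p_j)+t\sum_iL_\gamma(p(x_i),y_i),\tag{2.1}$$
where
$$L_\gamma(p,y)=\gamma\Big[\sum_{j\ne y}p_j\Big]_++(1-\gamma)\sum_{j\ne y}[p_j]_+.\tag{2.2}$$
Denote the solution set by $\mathcal S_\gamma$. It is nonempty, because (2.1) reduces to a convex quadratic program that is bounded below. Its elements differ only by constant vectors.

Call $p\in\mathcal P$ *mixed* for the label $y$ if $p_j>0>p_l$ for some $j,l\ne y$. Call a fitted function *unmixed* if no $p(x_i)$ is mixed for $y_i$. By (2.2), the loss decreases strictly in $\gamma$ at mixed points and does not depend on $\gamma$ elsewhere.

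**Proposition 1.** *Let $0\le\gamma<\gamma'\le1$.*

*(a) If $\mathcal S_{\gamma'}$ has an unmixed element, then $\mathcal S_\gamma$ is the set of its unmixed elements.*

*(b) If the $n\times n$ kernel matrix is nonsingular, every element of $\mathcal S_\gamma\cap\mathcal S_{\gamma'}$ is unmixed.*

Thus, for a nonsingular kernel matrix, the sets $\mathcal S_\gamma$ are equal below a critical weight and pairwise disjoint above it.

### 2.2 Invariance for All Training Sets

For a finite nonempty $T\subset\mathcal X$, let $r_x$ be the residual of $\phi_x$ after projection onto the affine hull of $\{\phi_a:a\in T\}$. Put $G_T(x,x')=\langle r_x,r_{x'}\rangle$. This is the covariance of the ordinary kriging errors at $x$ and $x'$, given observations on $T$.

We call $K$ a *Markov kernel* if $G_T\ge0$ for every $T$. An equivalent condition is that $|f|\in\mathcal F$ and $J(|f|)\le J(f)$ for all $f\in\mathcal F$ (Lemma A.1). This is the defining property of a Dirichlet form (Beurling and Deny 1958), in the version known as a resistance form (Kigami 2001).

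Let $\Delta=\{p\in\mathcal P:p\ge0\}$ be the probability simplex. On $\Delta$, every reinforced loss equals $1-p_y$.

**Theorem 1.** *Let $K$ be a Markov kernel. For every training set, every $\lambda>0$ and every $\gamma\le1/2$, the set $\mathcal S_\gamma$ is the solution set of*
$$\min_p\ \frac12\sum_jJ(p_j)+t\sum_i\{1-p_{y_i}(x_i)\}\quad\text{subject to } p(x)\in\Delta\text{ for all }x\in\mathcal X.\tag{2.3}$$
*In particular, it does not depend on $\gamma\in[0,1/2]$.*

Liu (2007) imposed bounds of the kind in (2.3) in order to make hinge losses consistent. Theorem 1 says that a Markov kernel enforces them without being asked. The next theorem shows that neither hypothesis can be relaxed.

**Theorem 2.** *Let $0\le\gamma<\gamma'\le1$. If $K$ is not Markov, or if $\gamma'>1/2$, then $\mathcal S_\gamma\cap\mathcal S_{\gamma'}=\emptyset$ for some training set and some $\lambda$. If $K$ is not Markov and $\gamma'<1$, one can arrange that both solutions are unique and predict different labels at a training input.*

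Hence two distinct weights define the same learning method if and only if $K$ is Markov and both losses are Fisher consistent. No kernel makes $\gamma$ irrelevant on only a part of $[0,1/2]$.

## 3. HIGH-DIMENSIONAL LINEAR LEARNING

The linear kernel is not Markov (Section 4.1), but the training sets of Theorem 2 need not be typical. Fix $k$ and let the labels be nonrandom, with $n_j$ observations in class $j$. Suppose that
$$x_i=\mu_{y_i}+z_i,\qquad z_i\sim N(0,I_d)\text{ independently},$$
and that, as $n\to\infty$,
$$d/n\to\infty,\qquad n_j/n\to\pi_j>0,\qquad (n/d)\langle\mu_j,\mu_l\rangle\to M_{jl}.\tag{3.1}$$
The Gram matrix of the sample centroids, multiplied by $n/d$, then tends to $B=M+\operatorname{diag}(1/\pi_j)$. Put
$$Q=B^{-1}-\frac{B^{-1}\mathbf 1\mathbf 1^TB^{-1}}{\mathbf 1^TB^{-1}\mathbf 1}.\tag{3.2}$$
We say that the centroids are *acute* if the off-diagonal entries of $Q$ are negative. Geometrically, their limiting simplex has acute dihedral angles (Fiedler 2011). Orthogonal means satisfy this condition for all class proportions.

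**Theorem 3.** *Suppose that the centroids are acute and $d/(n\log n)\to\infty$. With probability tending to one, $\mathcal S_\gamma=\mathcal S_0$ simultaneously for all $\gamma\le1/2$ and all $\lambda>0$.*

*The bound $1/2$ is optimal. For each $\gamma>1/2$ there are such a model and a sequence $\lambda_n$ for which $\mathcal S_\gamma\cap\mathcal S_0=\emptyset$ with probability tending to one.*

For balanced classes with equidistant means, the transition can be located exactly. This model is the high-dimensional counterpart of Example 4.1.1 of Liu and Yuan (2011). Define
$$c(\gamma)=\frac{3+[2\gamma-1]_+^2}{(1-\gamma)^2},\qquad 0\le\gamma<1.$$

**Theorem 4.** *Suppose that $d/n\to\infty$, $n_j=n/k$, and $|\mu_j-\mu_l|^2=2\rho kd/n$ for all $j\ne l$, where $\rho\ge0$ is fixed. Fix $\gamma\in[0,1)$ and put*
$$d_\gamma=\frac{1+\rho}{k}\,c(\gamma)\,n\log n .$$

*(a) If $\liminf d/d_\gamma>1$, then with probability tending to one, $\mathcal S_{\gamma'}=\mathcal S_0$ simultaneously for all $\gamma'\le\gamma$ and all $\lambda>0$.*

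*(b) If $\limsup d/d_\gamma<1$, there is a nonrandom sequence $\lambda_n$ at which, with probability tending to one, $\mathcal S_\gamma\cap\mathcal S_{\gamma'}=\emptyset$ for every $\gamma'\ne\gamma$.*

The invariance statements are uniform in $\lambda$, so they remain valid when $\lambda$ is chosen from the data. At the other end, part (b) with $\gamma=0$ and Proposition 1 show that below $3(1+\rho)n\log n/k$ no two weights have the same regularization path.

## 4. EXAMPLES

### 4.1 Markov and Non-Markov Kernels

The kernel $\exp(-|x-x'|)$ on the real line has $\|h\|_{\mathcal H}^2=\frac12\int(h^2+h'^2)$. If $f=b+h$, then $|f|=|b|+(|b+h|-|b|)$. The second term and its derivative are no larger in absolute value than $h$ and $h'$. This kernel is therefore Markov.

The same argument applies to the spline kernel $\min(x,x')$ on $[0,\infty)$. It also applies to $(\mathcal L+\epsilon I)^{-1}$, where $\mathcal L$ is the Laplacian of any finite weighted graph. With these kernels, the RMSVM with $\gamma=1/2$ is exactly the machine of Lee, Lin, and Wahba (2004).

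In the other direction, put $R(x,x')=\|\phi_x-\phi_{x'}\|^2$. Then
$$2G_{\{a\}}(x,x')=R(x,a)+R(a,x')-R(x,x'),$$
so $R$ is a metric when $K$ is Markov. A twice continuously differentiable kernel has $R(x,x')=O(|x-x'|^2)$ on a segment, and the triangle inequality fails on a fine subdivision. The linear, polynomial and Gaussian kernels used by Liu and Yuan (2011) are thus not Markov.

### 4.2 The Lung Cancer Study

The four-class microarray experiment of Liu and Yuan has $n=108$ and $d=2530$, so $kd/(n\log n)\approx20$. This lies between $c(0.5)=12$ and $c(0.8)=84$. Their reported errors are the same at $\gamma=0,0.2,0.5$ and change at $\gamma=0.8$. The agreement is only suggestive. It neglects $\rho$, the classes are unbalanced, the genes are correlated, and equal test errors do not imply equal fits.

## 5. DISCUSSION

Reinforcement acts only on observations whose fitted scores leave the simplex, with one wrong class above its hinge and another below. For $\gamma\le1/2$, the loss gives no incentive to leave the simplex, so this can happen only when the penalty favors overshooting. Markov kernels are precisely those that never favor it. In the models of Section 3, sufficiently high dimension has the same effect at the training inputs.

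Our results concern exact equality of solutions. They do not say which weight has the smaller test error when the solutions differ. The sharp constant for unbalanced classes remains open, as does the regime in which $d$ is proportional to $n$.

## APPENDIX: PROOFS OF THE INVARIANCE RESULTS

Write $e_j$ for the unit vectors of $\Re^k$, $H=I-\mathbf 1\mathbf 1^T/k$, and $\mathcal P_0=H\Re^k$. Let $\Pi$ be the Euclidean projection onto $\Delta$. If $\sum_jv_j\ge1$, then $(\Pi v)_j=[v_j-\tau]_+$ for some $\tau\ge0$. On $\mathcal P$ we have
$$L_\gamma(p,y)=1-p_y+\gamma[p_y-1]_++(1-\gamma)\sum_{j\ne y}[-p_j]_+.\tag{A.1}$$

Let $J(\cdot,\cdot)$ be the bilinear form of $J$. Write $r_x=\phi_x-\sum_{a\in T}w_a(x)\phi_a$, where $\sum_aw_a(x)=1$. The function $G_T(\cdot,x)$ vanishes on $T$ and differs from $r_x$ by a constant. Hence
$$J(f,G_T(\cdot,x))=f(x)-\sum_{a\in T}w_a(x)f(a),\qquad f\in\mathcal F.\tag{A.2}$$
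In particular, $G_T$ is the reproducing kernel of $\mathcal F_T=\{f\in\mathcal F:f|_T=0\}$ under $J$.

**Proof of Proposition 1:** We have $F_\gamma\ge F_{\gamma'}$, with equality exactly at unmixed functions. This gives (a).

For (b), suppose that a common solution has $p_j(x_i)>0>p_l(x_i)$ with $j,l\ne y_i$. Take $h\in\mathcal H$ equal to one at $x_i$ and zero at the other training inputs. The derivative of $F_\gamma$ in the direction $h\,(e_j-e_l)$ is $J(p_j-p_l,h)+t(1-\gamma)$. It cannot vanish for two values of $\gamma$. □

The next lemma is a form of the classical criteria of Beurling and Deny (1958); see also Kigami (2001).

**Lemma A.1.** *The following are equivalent.*

*(i) $K$ is Markov.*

*(ii) If $g\in\mathcal F^m$ and $\Phi:\Re^m\to\Re^m$ is 1-Lipschitz, then $\Phi\circ g\in\mathcal F^m$ and $\sum_jJ(\Phi_j\circ g)\le\sum_jJ(g_j)$.*

*(iii) If $f\in\mathcal F$, then $|f|\in\mathcal F$ and $J(|f|)\le J(f)$.*

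**Proof:** Assume (i). We first show that the features are affinely independent. Otherwise take a minimal relation $\sum_{a\in S}c_a\phi_a=0$ with $\sum_ac_a=0$. Since $|S|\ge3$, two coefficients $c_x,c_{x'}$ have the same sign. For $T=S\setminus\{x,x'\}$ we get $c_xr_x+c_{x'}r_{x'}=0$, and $r_x\ne0$ by minimality. Thus $G_T(x,x')<0$, a contradiction.

For finite $S$, the form $J_S(u)=\min\{J(f):f|_S=u\}=u^T\Lambda u$ is therefore defined on all of $\Re^S$, and $\Lambda\mathbf 1=0$. If $|S|\ge3$, the block of $\Lambda$ on $\{x,x'\}$ is the inverse of the corresponding block of $G_{S\setminus\{x,x'\}}$. So $\Lambda_{xx'}\le0$, which is also clear when $|S|=2$. It follows that $J_S(u)$ is a nonnegative combination of the terms $(u_x-u_{x'})^2$, and (ii) holds for $J_S$.

By weak compactness of balls in $\mathcal H$, a function $f$ belongs to $\mathcal F$ exactly when $\sup_SJ_S(f|_S)<\infty$, and this supremum is $J(f)$. Since $J_S(f|_S)$ increases with $S$, (ii) follows.

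Clearly (ii) implies (iii). Finally, $G_T(\cdot,x)$ is the unique minimizer of $J(f)-2f(x)$ over $\mathcal F_T$. Under (iii) its absolute value is also a minimizer, which gives (i). □

**Lemma A.2.** *(a) If $\gamma\le1/2$ and $p\in\mathcal P$, then $L_\gamma(\Pi p,y)\le L_\gamma(p,y)$.*

*(b) If $\theta\in\Delta$ and $t>0$, then $\Pi(\theta+te_y)_y\ge\min(1,\theta_y+t/2)$.*

**Proof:** In each part let $q$ be the projected vector and $\tau$ its threshold. Both claims are trivial if $q_y=1$. Assume therefore that $q_j>0$ for some $j\ne y$.

In (a), we have $\sum_{j\ne y}[p_j]_+\ge1-q_y+\tau$ and $1-p_y\ge1-q_y-\tau$. Hence $L_\gamma(p,y)\ge1-q_y+(1-2\gamma)\tau\ge L_\gamma(q,y)$.

In (b), we have $1-q_y\le1-\theta_y-\tau$ and $q_y\ge\theta_y+t-\tau$. Together these give $2q_y\ge2\theta_y+t$. □

**Proof of Theorem 1:** Let $p\in\mathcal S_\gamma$ and $q=\Pi\circ p$. By Lemmas A.1 and A.2, passing from $p$ to $q$ increases neither the penalty nor any individual loss. So $q\in\mathcal S_\gamma$, all the losses are unchanged, and $p-q$ is a constant vector $u\in\mathcal P_0$.

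Suppose that $u\ne0$, and choose $l$ with $u_l<0$. Since $q_l=[p_l-\tau]_+>p_l$, we must have $q_l\equiv0$ and $p_l\equiv u_l$. At an observation of class $l$, the loss of $p$ is at least $1-u_l>1$, whereas that of $q$ is $1$. This is a contradiction. Every solution therefore takes its values in $\Delta$, where $F_\gamma$ is the objective of (2.3). □

**Proof of Theorem 2:** Since $F_\gamma$ is affine in $\gamma$, a common solution for $\gamma$ and $\gamma'$ is a solution for every weight between them. We may thus assume $\gamma'<1$. By replicating observations and choosing $t$, we can also give the loss terms in (2.1) arbitrary positive rational coefficients.

*Case 1: $\gamma'>1/2$.* Place all observations at one input, with class proportions $\pi_1>\dots>\pi_k>0$. For the weight $g$, the solutions are the constants that minimize
$$1-\sum_j\pi_jp_j+g\sum_j\pi_j[p_j-1]_++(1-g)\sum_j(1-\pi_j)[-p_j]_+$$
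over $\mathcal P$. At $e_1$, the left and right derivatives in $p_1$ are $-\pi_1$ and $-(1-g)\pi_1$. For $j\ge2$, those in $p_j$ are $-1+g(1-\pi_j)$ and $-\pi_j$.

Put $g^*=(1-\pi_2)/(1-\pi_k)$, the ratio in Lemma A.5 of Liu and Yuan (2011). If $g<g^*$, each left derivative is smaller than the right derivatives of the other coordinates, so $e_1$ is the unique minimizer. If $g>g^*$, then $e_2-e_k$ is a descent direction at $e_1$. Taking $\pi_3,\dots,\pi_k$ small, we can place $g^*$ in $(\max(\gamma,1/2),\gamma')$.

*Case 2: $K$ is not Markov.* Choose $T,x,x'$ with $G(x,x')<0$, where $G=G_T$. Put $w=G(x,x')/G(x,x)<0$. Use the following observations:

- at each $a\in T$, label $k$ with coefficient $2N$ and every other label with coefficient $N$;
- at $x$, each label $j$ with coefficient $W_j>0$;
- at $x'$, label $1$ with coefficient $\epsilon$.

For $g\in\{\gamma,\gamma'\}$, define
$$p^g=e_k+G(\cdot,x)\,HW+\epsilon\,G(\cdot,x')\,H\{ge_1-(1-g)e_k\}.$$
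Choose $q\in\Delta$ with $q_1=q_2>q_j>0$ for $j\ge3$. Choose $W^0>0$ with $G(x,x)HW^0=q-e_k$, so that $W^0_1=W^0_2$. At $(W,\epsilon)=(W^0,0)$ we have $p^g(x)=q$ and $p^g(x')=e_k+w(q-e_k)$.

For nearby $(W,\epsilon)$, the vector $p^g(x)$ is therefore positive and its first two coordinates exceed the rest. Also $p^g_j(x')<0$ for $j<k$, and $p_k^g(x')>1$. Fix such rational $(W,\epsilon)$ with $\epsilon\gamma|w|<W_1-W_2<\epsilon\gamma'|w|$. Since
$$p^g_1(x)-p^g_2(x)=G(x,x)\,(W_1-W_2-\epsilon g|w|),$$
the function $p^\gamma$ predicts class 1 at $x$ and $p^{\gamma'}$ predicts class 2.

It remains to prove optimality. Let $h$ be a small perturbation with values in $\mathcal P_0$. The losses at $x$ and $x'$ change by exactly
$$-\langle W,h(x)\rangle-\epsilon\langle ge_1-(1-g)e_k,h(x')\rangle .$$
By (A.2), this cancels $\sum_jJ(p^g_j,h_j)$ up to a term bounded by $C\sum_{a\in T}|h(a)|$, where $C$ does not depend on $N$. By (A.1) and (2.2), the loss at $a\in T$ rises by at least $N(1-g)\sum_{j<k}|h_j(a)|\ge N(1-g)|h(a)|/2$. Thus
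$$F_g(p^g+h)-F_g(p^g)\ge\frac12\sum_jJ(h_j)+\Big\{\frac{N(1-g)}2-C\Big\}\sum_{a\in T}|h(a)|.$$
For large $N$, the function $p^g$ is a strict local minimizer. By convexity it is the unique solution. □

We turn to Section 3. For a convex loss $\ell$, let $\operatorname{prox}_y(\theta)$ be the minimizer of $\frac12|p-\theta|^2+t\ell(p,y)$ over $\mathcal P$. Both $\operatorname{prox}_y$ and $\theta\mapsto\operatorname{prox}_y(\theta)-\theta$ are 1-Lipschitz. For $\ell=L_\gamma$ and $\theta\in\mathcal P$, the equation $p=\operatorname{prox}_y(\theta)$ means that
$$p=\theta-tH\beta,\qquad\beta_y=0,\qquad\beta_j=\gamma\sigma_0+(1-\gamma)\sigma_j\quad(j\ne y),\tag{A.3}$$
where $\sigma_0$ and $\sigma_j$ are subgradients of $[\,\cdot\,]_+$ at $1-p_y$ and at $p_j$. The constant $c(\gamma)$ comes from the following problem for a single observation.

**Lemma A.3.** *Let $\ell=L_\gamma$ with $\gamma<1$, and put $r_\gamma=\{2/c(\gamma)\}^{1/2}$. For $\alpha>0$ and $\xi\in\mathcal P_0$, let*
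$$p=\operatorname{prox}_y(q-\alpha He_y+\alpha\xi),$$
*where either $t=\alpha$ and $q\in\Delta$, or $t\ge\alpha$ and $q=e_y$.*

*(a) If $|\xi|\le r_\gamma$, then $p$ is not mixed for $y$.*

*(b) Let $q=e_y$ and $t=\omega\alpha$, where $\omega=\max\{1,(1+\gamma)/(2-2\gamma+2\gamma^2)\}$. Then $p$ is mixed for some vectors $\xi$ with $|\xi|$ arbitrarily close to $r_\gamma$.*

**Proof:** By (A.3),
$$\alpha\xi=p-q+H(\alpha e_y+t\beta).\tag{A.4}$$

(a) Suppose that $p$ is mixed. Let $I=\{j\ne y:p_j>0\}$ have $m\ge1$ elements, and let $p_l<0$ with $l\ne y$. The $\beta_j$ with $j\in I$ have a common value $\beta_+\le1$, and $\beta_l=\beta_+-(1-\gamma)$. Put $w=1/(m+1)$ in the first case of the lemma and $w=\min\{1/(m+1),1-\gamma\}$ in the second. Define
$$v=we_y+\frac{1-w}m\sum_{j\in I}e_j-e_l\in\mathcal P_0 .$$
Since $(1-w)/m\ge w$ and $p_y+\sum_{j\in I}p_j>1$, we have $\langle v,p\rangle>w$. In both cases $\langle v,q\rangle\le w$ and
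$$\langle v,\alpha e_y+t\beta\rangle=\alpha w+t(1-\gamma-w\beta_+)\ge\alpha w+t(1-\gamma-w)\ge\alpha(1-\gamma).$$
Thus (A.4) gives $\langle v,\xi\rangle>1-\gamma$.

If $w=1/(m+1)$, then $|v|^2=1+1/(m+1)\le3/2$. Otherwise $\gamma>1/2$ and $|v|^2\le1+(1-\gamma)^2+\gamma^2$. In either event $2|v|^2\le3+[2\gamma-1]_+^2$, so $|\xi|>r_\gamma$.

(b) Take $y=1$ and the mixed point $p=e_1+\epsilon(-1,2,-1,0,\dots,0)$. Put $\nu=(1+\omega+\gamma\omega)/3$ and $\beta=(0,1,\gamma,\nu/\omega,\dots,\nu/\omega)$. Since $\gamma\omega\le1\le\omega$, we have $\nu/\omega\in[\gamma,1]$, so $\beta$ is admissible in (A.3). Define $\xi$ by (A.4). As $\epsilon\downarrow0$,
$$|\xi|^2\to\tfrac13\{(\omega-1)^2+(1-\gamma\omega)^2+(1-\gamma)^2\omega^2\}=2/c(\gamma).$$
The last equality follows by substitution, noting that $\omega=1$ when $\gamma\le1/2$. □

From now on we divide the inputs by $\sqrt d$, which only replaces $t$ by $d/(nk\lambda)$. Let $K$ be their Gram matrix, and put
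$$K^0=I+(\langle\mu_{y_i},\mu_{y_l}\rangle)_{i,l},\qquad E=K-K^0,$$
$$\delta=\sqrt{n/d},\qquad r=\sqrt{n\log n/d},\qquad s_t=\min(t,1).$$
Matrix norms are Frobenius norms unless marked otherwise. Constants $C$ do not depend on $n$, $i$ or $t$.

The singular values of a standard Gaussian $n\times d$ matrix lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$ (Davidson and Szarek 2001). Combine this with chi-squared tail bounds and $|\mu_j|^2\le C/n$. With probability tending to one,
$$\|E\|_{\rm op}\le C\delta,\qquad\max_i|E_{ii}|\le C\sqrt{\log n/d},\qquad\max_j\sum_l\langle\mu_j,z_l\rangle^2\le C/d.\tag{A.5}$$
In particular, $I/2\preceq K\preceq CI$.

Let $\ell$ be either $L_\gamma$ or the loss $\ell_\Delta$ that equals $1-p_y$ on $\Delta$ and $+\infty$ elsewhere. Let the $n\times k$ matrix $P$ have rows $p_i=p(x_i)$. The optimality conditions for (2.1) with loss $\ell$ are
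$$P=\mathbf 1b^T+KA,\qquad\mathbf 1^TA=0,\qquad-a_i\in t\,\partial\ell(p_i,y_i),\tag{A.6}$$
where $A$ has rows $a_i\in\mathcal P_0$ and subgradients are taken within $\mathcal P$. The last condition says that $p_i=\operatorname{prox}_{y_i}(\theta_i)$, where $\theta_i=p_i-a_i$.

The next lemma uses the leave-one-out method, as in El Karoui et al. (2013), together with a covering of the regularization path.

**Lemma A.4.** *For each $t$, let $(P^0,A^0,b^0)$ solve (A.6) with $K^0$ in place of $K$. Suppose that $a_i^0$ depends on $i$ only through $y_i$, and that $|a^0_i|\le Cs_t$. With probability tending to one, for all $t>0$ and all solutions of (A.6), the vector $u=b-b^0$ satisfies*
$$\|P-P^0-\mathbf 1u^T\|\le C\delta\sqrt n\,s_t,\tag{A.7}$$
$$\max_i|\theta_i-\theta_i^0-u-(EA^0)_i|\le C\delta(1+r)s_t,\tag{A.8}$$
*and moreover $\max_i|(EA^0)_i|\le Crs_t$.*

**Proof:** *Step 1: stability.* Take solutions for $(K,t)$ and $(K',t')$, where $K,K'\succeq I/2$. Subdifferentials are monotone, and the intercepts drop out because $\mathbf 1^TA=\mathbf 1^TA'=0$. Hence
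$$\langle A/t-A'/t',\,KA-K'A'\rangle\le0.\tag{A.9}$$
For $t=t'$ this gives
$$\|A-A'\|\le2\|(K-K')A'\|,\tag{A.10}$$
and the same bound with the roles exchanged. So $A$ is unique, $\|A-A^0\|\le C\delta\sqrt ns_t$, and (A.7) holds.

Next, $\theta_i=b+((K^0-I)A)_i+(EA)_i$. The rows of $K^0-I$ have norm at most $C/\sqrt n$, so
$$|\theta_i-\theta_i^0-u-(EA)_i|\le C\delta s_t.\tag{A.11}$$
If $y_l=y_i$, then $|a_i-a_l|\le|\theta_i-\theta_l|=|(EA)_i-(EA)_l|$. Averaging over such $l$ and using $\|A\|\le C\sqrt ns_t$, we get
$$|a_i|\le Cs_t+|(EA)_i|.\tag{A.12}$$

*Step 2: covering the path.* Fix any matrix $I/2\preceq K'\preceq CI$ whose path satisfies $\|A(t)\|\le C\sqrt ns_t$. Write $\langle A,A'\rangle_*=\langle A,K'A'\rangle$. For $t<t'$, (A.9) reads $\langle A/t-A'/t',A-A'\rangle_*\le0$. Since $A/t-A'/t'=(A-A')/t'+(1/t-1/t')A$, it follows that $\langle A,A'-A\rangle_*\ge0$. In the same way, $\langle A'/t',A/t-A'/t'\rangle_*\ge0$. Thus $\tilde A(t)=A(t)/s_t$ satisfies
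$$\|\tilde A(t)-\tilde A(t')\|_*^2\le\big|\,\|\tilde A(t)\|_*^2-\|\tilde A(t')\|_*^2\,\big|$$
whenever $t$ and $t'$ lie on the same side of 1. Group the values of $t$ by that side and by the integer part of $\|\tilde A(t)\|_*^2$. This gives $O(n)$ groups, on each of which $\tilde A$ varies by at most $\sqrt2$.

*Step 3: leaving one out.* For $l\ne i$ we have $E_{il}=\langle z_i,x_l\rangle+\langle\mu_{y_i},z_l\rangle$. Let $D$ be a matrix with at most $k$ columns that depends only on $\{z_l:l\ne i\}$. Given these vectors, each coordinate of $\sum_{l\ne i}\langle z_i,x_l\rangle D_l$ is a centered normal variable. Its variance is at most $C\|D\|^2/d$ whenever the Gram matrix of the other inputs has operator norm at most $C$. The remaining terms of $(ED)_i$ are controlled by (A.5). Hence, outside an event of probability $n^{-4}$, (A.5) implies
$$|(ED)_i|\le C\sqrt{\log n/d}\,\|D\|.\tag{A.13}$$
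Taking for $D$ the matrix of class indicators gives $|(EA^0)_i|\le Crs_t$ for all $i$ and $t$.

Let $E^{(i)}$ be $E$ with row and column $i$ set to zero, so that $\|E^{(i)}\|_{\rm op}\le\|E\|_{\rm op}$. When $\|E^{(i)}\|_{\rm op}\le C\delta$, let $A^{(i)}(t)$ be the path for $K^0+E^{(i)}$. It does not depend on $z_i$, and $\|A^{(i)}-A^0\|\le C\delta\sqrt ns_t$ by (A.10). By Step 2, the path $(A^{(i)}-A^0)/s_t$ stays within distance 3 of a set of $O(n^2)$ of its own points. Apply (A.13) to these points, for every $i$. With probability tending to one,
$$|(E(A^{(i)}-A^0))_i|\le C\delta(1+r)s_t\quad\text{for all }i\text{ and }t.$$

Put $\varepsilon_i=|(E(A-A^0))_i|$. Row $i$ of $(E-E^{(i)})A$ is $(EA)_i$, and row $l\ne i$ is $E_{li}a_i$. By (A.10) and (A.12),
$$\|A-A^{(i)}\|\le2|(EA)_i|+C\delta|a_i|\le C\{(1+r)s_t+\varepsilon_i\}.$$
Therefore $\varepsilon_i\le C\delta(1+r)s_t+C\delta\varepsilon_i$. Since $\delta\to0$, the last term can be absorbed on the left. Now (A.11) gives (A.8). □

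**Proof of Theorem 3:** First take $\ell=\ell_\Delta$, for which $\operatorname{prox}_y(\theta)=\Pi(\theta+te_y)$. By uniqueness of $A^0$ and symmetry, $A^0$ and $P^0$ are constant within classes. Reduce them to $k\times k$ matrices, and let $\pi$, $B$ and $Q$ take their finite-$n$ values. Then (A.6) gives $P^0=\mathbf 1b^{0T}+B\operatorname{diag}(\pi)A^0$ and $\pi^TA^0=0$. Hence $\operatorname{diag}(\pi)A^0=QP^0$, that is,
$$P^0-A^0=\Omega P^0,\qquad\Omega=I-\operatorname{diag}(\pi)^{-1}Q.$$

The rows of $\Omega$ sum to one. Its off-diagonal entries have positive limits by acuteness. Also $v^TQv=\min_c(v-c\mathbf 1)^TB^{-1}(v-c\mathbf 1)$ and $B^{-1}\preceq\operatorname{diag}(\pi)$. So $Q_{jj}\le\pi_j(1-\pi_j)$ and $\Omega_{jj}\ge\pi_j$. For large $n$, therefore, $\Omega$ is a stochastic matrix with entries bounded away from zero. It follows that $\theta^0_i\in\Delta$ and $|a_i^0|\le\min(t,\sqrt2)$, so Lemma A.4 applies.

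Let $\bar p^{(j)}\in\Delta$ be the mean of the $p_i$ in class $j$. Since $r\to0$, Lemma A.4 gives
$$\theta_i=\sum_j\Omega_{y_ij}\,\bar p^{(j)}+o(s_t),\tag{A.14}$$
uniformly in $i$, $t$ and the choice of solution. Thus $\theta_i$ is within $o(s_t)$ of $\Delta$, and Lemma A.2(b) yields $\bar p^{(j)}_j\ge s_t/2-o(s_t)$. Returning to (A.14), we see that every coordinate of every $\theta_i$ is strictly positive.

By Lemma A.2(a), the proximal map of $L_{1/2}$ sends $\Delta$ into $\Delta$, because projection increases neither term of its objective. On $\Delta$ it therefore agrees with the proximal map of $\ell_\Delta$. So every solution for $\ell_\Delta$ also satisfies (A.6) for $L_{1/2}$.

Consider the elements of $\mathcal S_{1/2}$ with all $p_i\in\Delta$. They form a nonempty closed subset of the convex set $\mathcal S_{1/2}$. Each of them solves the problem for $\ell_\Delta$, so its $\theta_i$ are strictly positive. Nearby elements of $\mathcal S_{1/2}$ then have $\theta_i\in\Delta$, and hence $p_i\in\Delta$. The subset is thus also open, and equals $\mathcal S_{1/2}$. Proposition 1(a) now proves the invariance.

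For optimality, fix $\gamma>1/2$ and take $M=0$, $t=1$ and $\pi_1\ge3/4$. Then $\Omega\to\mathbf 1\pi^T$. For any element of $\mathcal S_0$, (A.14) gives $\theta_i=\bar p+o(1)$, where $\bar p$ is the mean of all the $p_i$. By Lemma A.2(b),
$$\bar p_1\ge\pi_1\min(1,\bar p_1+1/2)-o(1),$$
which forces $\bar p_1\ge\pi_1-o(1)$. So all $\theta_i$ are close to $e_1$ if $\pi_1$ is close to one.

For the loss $L_\gamma$, the choice $\beta=(1,0,\gamma,\dots,\gamma)$ in (A.3) shows that $\operatorname{prox}_2(e_1)$ has third coordinate $(1-2\gamma)/k<0$. By continuity, $\operatorname{prox}_2(\theta_i)\notin\Delta$ when $\pi_1$ is close enough to one. Hence no element of $\mathcal S_0$ satisfies (A.6) for $L_\gamma$. □

**Proof of Theorem 4:** Rigid motions of the inputs do not affect the problem. We may therefore take the rescaled means to be orthogonal, with $|\mu_j|^2=\rho/m$ and $m=n/k$. Put
$$t_0=1/(1+\rho),\qquad\alpha=\min(t,t_0),\qquad h=\alpha/t_0.$$
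A solution for $K^0$ and $\ell=L_\gamma$ is
$$a_i^0=\alpha He_{y_i},\qquad p_i^0=(1-h)\mathbf 1/k+he_{y_i}.$$
To check (A.3), take $\beta_j=\alpha/t$ for $j\ne y_i$. Lemma A.4 thus applies, with $\alpha$ comparable to $s_t$. Moreover $(EA^0)_i=\alpha\xi_i$, where $\xi_i=H\zeta_i$ and $\zeta_{ij}=\sum_{l:y_l=j}E_{il}$.

*Step 1: the intercept.* Subtracting $u$ from a solution leaves the penalty unchanged, so it cannot lower the total loss. By (A.7) and the Lipschitz continuity of $L_\gamma$,
$$\frac1n\sum_iL_\gamma(p_i^0+u,y_i)\le\frac1n\sum_iL_\gamma(p_i^0,y_i)+C\delta s_t.$$
Put $v=(1-h)\mathbf 1/k+u$ and apply (A.1). The linear terms cancel because the classes are balanced and $\sum_ju_j=0$. This leaves $\sum_j[-v_j]_+\le C\delta s_t$. Since $\sum_jv_j=1-h\ge0$, the vector $v$ is within $C\delta s_t$ of some $v'\in(1-h)\Delta$.

Put $q_i=v'+he_{y_i}\in\Delta$. Then (A.8) becomes
$$\theta_i=q_i-\alpha He_{y_i}+\alpha\tilde\xi_i,\qquad\max_i|\tilde\xi_i-\xi_i|\le C\delta(1+r).\tag{A.15}$$
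If $t\le t_0$, then $t=\alpha$. If $t\ge t_0$, then $q_i=e_{y_i}$. These are the two cases of Lemma A.3.

*Step 2: the vectors $\xi_i$.* Let $\bar z_j$ be the mean noise vector of class $j$, and $S_j=m(\mu_j+\bar z_j)$. A variance calculation gives
$$\Gamma_{jl}:=\langle S_j,S_l\rangle/m=(1+\rho)I(j=l)+O_p(d^{-1/2}),$$
and the definition of $E$ gives
$$\zeta_{ij}=\langle z_i-\bar z_{y_i},S_j\rangle+\Gamma_{y_ij}-(1+\rho)I(y_i=j).$$
The residuals $z_i-\bar z_{y_i}$ are independent of the $S_j$. Given the $S_j$, the vectors $(\langle z_i-\bar z_{y_i},S_j\rangle)_j$ are thus distributed as independent $N(0,m\Gamma/d)$ vectors centered within classes.

Now consider $m$ independent standard normal vectors in $\Re^k$, divided by $\sqrt{2\log n}$. Their largest norm is at most $1+o_p(1)$. Each falls in a given open ball contained in $\{|v|\le1-\eta\}$ with probability at least a constant times $n^{-(1-\eta)^2}$. So some vector falls in that ball with probability tending to one. Put
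$$\bar r^2=\frac{2(1+\rho)n\log n}{kd}=r_\gamma^2\,\frac{d_\gamma}d.$$
We conclude that, within each class, the set of vectors $\xi_i/\bar r$ converges in probability to the unit ball of $\mathcal P_0$ in Hausdorff distance.

*Step 3: conclusion.* In case (a), $\limsup\bar r<r_\gamma$. With probability tending to one, $|\tilde\xi_i|\le r_\gamma$ for all $i$, all $t$ and all solutions. By Lemma A.3(a), every element of $\mathcal S_\gamma$ is unmixed. Proposition 1(a) gives the claim.

In case (b), take $t=\omega t_0$. It suffices to treat subsequences on which $\bar r$ has a limit in $(r_\gamma,\infty]$.

Suppose that the limit is finite. Lemma A.3(b) and the continuity of the proximal map give a nonempty open set of vectors $\xi$, inside the ball of the limiting radius, that produce mixed points for label 1. By Step 2 and (A.15), this set contains $\tilde\xi_i$ for some $i$ in class 1, with probability tending to one.

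Suppose that the limit is infinite. Since $|a_i|\le Ct$, (A.15) gives $p_i=t_0\xi_i+o(\bar r)$. With probability tending to one, some $i$ in class 1 has $\xi_i/\bar r$ close to $(e_2-e_3)/2$. This observation is mixed.

In both situations, $\mathcal S_\gamma$ has no unmixed element. Since $K$ is nonsingular, Proposition 1(b) completes the proof. □

## REFERENCES

Ardeshir, N., Sanford, C., and Hsu, D. (2021), "Support Vector Machines and Linear Regression Coincide With Very High-Dimensional Features," in *Advances in Neural Information Processing Systems*, 34. arXiv:2105.14084.

Beurling, A., and Deny, J. (1958), "Espaces de Dirichlet. I. Le cas élémentaire," *Acta Mathematica*, 99, 203–224.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, Amsterdam: North-Holland, pp. 317–366.

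Doğan, Ü., Glasmachers, T., and Igel, C. (2016), "A Unified View on Multi-Class Support Vector Classification," *Journal of Machine Learning Research*, 17 (45), 1–32.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013), "On Robust Regression With High-Dimensional Predictors," *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Fiedler, M. (2011), *Matrices and Graphs in Geometry*, Cambridge, U.K.: Cambridge University Press.

Hsu, D., Muthukumar, V., and Xu, J. (2021), "On the Proliferation of Support Vectors in High Dimensions," in *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*. arXiv:2009.10670.

Kigami, J. (2001), *Analysis on Fractals*, Cambridge, U.K.: Cambridge University Press.

Lee, Y., Lin, Y., and Wahba, G. (2004), "Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data," *Journal of the American Statistical Association*, 99, 67–81.

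Liu, Y. (2007), "Fisher Consistency of Multicategory Support Vector Machines," in *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics*.

Liu, Y., and Yuan, M. (2011), "Reinforced Multicategory Support Vector Machines," *Journal of Computational and Graphical Statistics*, 20, 901–919.

Wang, K., Muthukumar, V., and Thrampoulidis, C. (2021), "Benign Overfitting in Multiclass Classification: All Roads Lead to Interpolation," arXiv:2106.10865.
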